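# Conditions Under Which a 94% Guarantee for Serial Inventory Systems Survives Upstream Leadtimes

Claude

*Autonomous unpublished manuscript*

A two-stage serial system with Poisson demand, backlogging, constant leadtimes and a setup cost at each stage is studied. For zero upstream leadtime, Chen (1999) compares two order-up-to levels. If the upstream level is the larger, he finds a 94%-effective policy, and otherwise an optimal one. We ask what this comparison says once the upstream leadtime is positive. In the first case, for every leadtime, a dynamic shipping policy costs at most 17/16 times the induced-penalty bound, provided that the backorder rate plus the upstream holding rate is at least four times the downstream echelon holding rate. Without this proviso the factor is at most 6/5. The bound exceeds the optimal cost with integer quantities by at most the cost of holding half a unit. In the second case, there are instances in which every policy that orders by an echelon $(R,Q)$ rule is less than 84%-effective. We also give a guarantee for any number of stages when economic lot sizes grow at least fourfold from stage to stage.

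(*Multi-Echelon Inventory; Stochastic Demand; Worst Case Analysis; Leadtimes*)

## 1. Introduction

Since Clark and Scarf (1962), serial systems with random demand and setup costs at all stages have been managed mostly by heuristics. Chen (1999) obtained a worst-case guarantee for two stages by assuming that Stage 2, the upstream stage, is supplied instantly. He solves a single-stage model for each stage and ranks the resulting order-up-to levels. If Stage 2's level is the higher, a simple policy is 94%-effective, meaning that the optimal cost is at least 94% of its cost. Otherwise it is optimal to merge the stages.

For a positive leadtime at Stage 2, Chen proposed the Dynamic Shipping Policy (DSP). Stage 2 orders by an echelon $(R,Q)$ rule and decides, when each lot arrives, how to divide it into shipments. He left open whether the DSP is 94%-effective. We approach this through a different question: *does the rank order, computed without the upstream leadtime, still carry information when the leadtime is restored?*

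It does, and the two cases trade places. Let $K_j$ and $h_j$ be the setup cost and echelon holding rate at Stage $j$, $p$ the backorder rate, $\lambda$ the demand rate, and $q_1$ Stage 1's optimal stand-alone order quantity. Put

$$\alpha=\frac{p}{p+h_2},\qquad \beta=\frac1{q_1}\sqrt{\frac{2\alpha\lambda K_2}{h_2}}.\tag{1}$$

Neither number involves the upstream leadtime, and Chen's first case implies $\beta\ge1$. We show that a DSP costs at most $17/16$ times the induced-penalty bound $B$, whatever the leadtimes, if $\beta\ge1$ and $p+h_2\ge4h_1$, or if $\beta\ge2$. Chen's second case, which is solved exactly without the leadtime, is where guarantees fail. There the DSP can cost nearly $\sqrt2$ times the optimum. Moreover, every policy that orders by an echelon $(R,Q)$ rule can be more than 19% above the optimum, however it ships.

Two qualifications apply. First, like Chen's bound, $B$ treats quantities as continuous, and "94%-effective" below means $16/17$-effective relative to $B$. Our policies use integer quantities, and we prove that $B\le\mathrm{OPT}+(h_1+h_2)/2$, where OPT is the optimal cost with integer quantities. Second, our conditions are only sufficient. When $1\le\beta<2$ and $p+h_2<4h_1$, we prove only the factor $6/5$.

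The closest earlier guarantees are the following. Hu and Yang (2014) analyze modified echelon $(r,Q)$ policies with continuous quantities. They obtain the factor $1+K_1/K_2$, and the factor $5/4$ when the upstream lot size is at least the downstream one, a condition weaker than $\beta\ge1$. Their gap decreases in inverse proportion to the ratio of the lot sizes, and they also treat longer chains. Hu (2026) proves that the worst-case ratio of the best echelon $(R,nQ)$ policy is exactly $\sqrt2$. Our counterexamples adapt his family of instances and his policy with two order sizes. We know of no earlier guarantee near 6% that holds for every upstream leadtime at a fixed, moderate ratio of lot sizes.

The main tool is an identity (Lemma 6). A lot is expensive to split when much of it arrives late, and the identity gives the variance of the part that arrives on time. This variance is large only when the economic lot at Stage 2 is well above its deterministic value, and then the lower bound is large too.

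Section 2 describes the model, and §3 derives the lower bound. Section 4 evaluates dynamic shipping policies. Section 5 proves the two-stage guarantees, §6 gives the counterexamples, and §7 treats longer chains.

## 2. Preliminaries

### 2.1. Model and Notation

There are $N$ stages, with $N=2$ in §§5 and 6. Unit demands reach Stage 1 as a Poisson process of rate $\lambda$. Stage $j+1$ supplies Stage $j$, and an unlimited source supplies Stage $N$. A shipment to Stage $j$ costs $K_j>0$ and takes a constant time $L_j\ge0$. Stock on hand at Stage $j$ costs $H_j=h_j+\dots+h_N$ per unit per unit time, with every $h_j>0$. Backorders cost $p>0$.

Policies are nonanticipating and use integer quantities. OPT is the infimum of their long-run average expected costs. We omit the constant cost of stock in transit, whose inclusion would only improve the guarantees.

Define

- $Y_j(t)$, the echelon inventory position at Stage $j$;
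- $X_j$, the demand during a leadtime $L_j$, which is Poisson with mean $\lambda L_j$;
- $\mu_j=\lambda(L_1+\dots+L_j)$;
- $s_j=p+H_{j+1}$, where $H_{N+1}=0$;
- $\bar G_0(y)=s_0y^-$.

The stock on hand at Stage $j\ge2$ at time $t$ equals $Y_j(t-L_j)-X_j-Y_{j-1}(t)$, where $X_j$ is the demand in $(t-L_j,t]$. For random $y_1,\dots,y_N$ with $y_1$ independent of $X_1$, collecting terms gives

$$E\Big[\sum_{j\ge2}H_j(y_j-X_j-y_{j-1})+H_1(y_1-X_1)^++p(y_1-X_1)^-\Big]
=\sum_j h_jE(y_j-\mu_j)+E\bar G_0(y_1-X_1).\tag{2}$$

### 2.2. Existing Results

Let $G$ be convex, with slopes in $[-s,h]$, and tend to infinity in both directions. A *level interval* is an interval at whose ends $G$ takes equal values. Let $\Phi(Q)$ be that value for a level interval of length $Q$. For $K>0$, let

$$C=\min_{R,\;Q>0}\frac{\lambda K+\int_R^{R+Q}G}{Q},$$

attained at $R=r$ and $Q=q$, and put $S=r+q$. We use two facts from Zheng (1992); see Chen (1999, §2.3) for nonsmooth $G$.

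**(Z1)** $\Phi$ is convex and nondecreasing, with slopes at most $\eta=sh/(s+h)$. The integral of $G$ over a level interval of length $Q$ is $\int_0^Q\Phi$.

**(Z2)** $G(r)=G(S)=\Phi(q)=C$, and
$$\lambda K=\int(C-G)^+=\int_0^q(C-\Phi)=\int_0^qx\,\Phi'(x)\,dx.$$

## 3. Lower Bound

### 3.1. Stage-$j$ Models

For $j=1,\dots,N$, define

$$G_j(y)=h_j(y-\mu_j)+E\bar G_{j-1}(y-X_j),\qquad \bar G_j(y)=G_j(\min\{y,r_j\}).$$

Here $r_j,S_j,q_j,C_j,\Phi_j$ are the quantities of §2.2 for $G_j$ and $K_j$. By induction, $G_j$ is convex with slopes in $[-s_j,h_j]$, and $\bar G_j$ is convex, nonincreasing and equal to $C_j$ on $[r_j,\infty)$. The number $B=C_N$ is the continuous form of the induced-penalty bound of Chen and Zheng (1994).

**Lemma 1.** *With $C_0=0$, we have $C_j\ge(s_j/s_{j-1})(C_{j-1}+h_jq_j)$. Hence*
$$B\ge\frac{p}{p+H_1}\sum_jh_jq_j.$$

*Proof.* By induction, both $G_j(y)$ and $\bar G_j(y)$ are at least $s_j(\mu_j-y)$. Also $G_j(y)\ge h_j(y-\mu_j)+C_{j-1}$. Evaluating these bounds at $r_j$ and $S_j$ gives $q_j\le C_j/s_j+(C_j-C_{j-1})/h_j$, which is the first claim. Iterating it gives the second. □

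### 3.2. Lower Bound

The next counting argument is standard; compare Hu (2026, Lemma 1).

**Lemma 2.** *Let $w\ge0$ be a summable function on the integers. Under any policy, the number $n_j(T)$ of shipments to Stage $j$ in $[0,T]$ satisfies*
$$\lambda E\int_0^Tw(Y_j(t))\,dt\le\big(En_j(T)+1\big)\sum_yw(y).$$

*Proof.* Between consecutive shipments, arriving customers find distinct values of $Y_j$. Sum $w$ over the values found and take expectations. □

**Theorem 1.** $\mathrm{OPT}\ge B-H_1/2$.

*Proof.* Consider a policy of finite cost. Fix $t$, and put $t_j=t-L_1-\dots-L_j$ and $y_j=Y_j(t_j)$. Let $X_j$ be the demand in $(t_j,t_{j-1}]$. Then $X_j$ is independent of $y_j$, and $y_{j-1}\le y_j-X_j$.

Let $c(t)$ be the expression (2). It is the expected sum of the backorder cost at $t$ and the holding costs of the stages $j$ at times $t_{j-1}$. These costs are nonnegative, so the time shifts do not affect the long-run average.

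Let $U$ be uniform on $(0,1)$ and independent of everything else. Replacing every $y_j$ by $y_j+U$ raises the right side of (2) by at most $H_1/2$. Put $w_j=(C_j-G_j)^+$, so that $G_j+w_j\ge\bar G_j$. Then

$$E\big[h_j(y_j+U-\mu_j)+\bar G_{j-1}(y_j+U-X_j)+w_j(y_j+U)\big]\ge E\bar G_j(y_j+U).$$

The right side is at least $E\bar G_j(y_{j+1}+U-X_{j+1})$ for $j<N$, and at least $B$ for $j=N$. Summing over $j$,

$$c(t)+H_1/2+\sum_jEw_j(y_j+U)\ge B.$$

By (Z2), the function $y\mapsto Ew_j(y+U)$ sums to $\lambda K_j$ over the integers. By Lemma 2, its time average along $Y_j$ is at most the average setup cost at Stage $j$. □

## 4. A Class of Dynamic Shipping Policies

Following Axsäter (1990), earmark the $i$th unit ordered for the $i$th customer. The *position* of a unit is $i$ minus the demand to date. We identify a group of consecutive units with its interval of positions, and for now allow real endpoints.

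Stage $N$ orders $Q$ units whenever $Y_N$ falls to $R$, so each order leaves the source as $(R,R+Q]$. A shipment that leaves for Stage $j+1$ as $(a',b']$ arrives there as the *lot* $(a'-X_{j+1},b'-X_{j+1}]$.

A *schedule* for a lot $(a,b]$ at Stage $j+1$ cuts it into intervals. Each interval waits for a specified number of further demands, possibly zero, and is then shipped to Stage $j$. If the shipments leave as $(a_i,b_i]$, the *excess* of the schedule is

$$\sum_i\Big(\lambda K_j+\int_{a_i}^{b_i}G_j\Big)-\int_a^b\bar G_j.$$

A DSP consists of $(R,Q)$ and a rule that assigns a schedule to each lot. For two stages we choose a schedule of least excess. Chen (1999, §6) performs this optimization for lots that arrive late, and splits the other lots equally.

**Theorem 2.** *For a DSP with real parameters, let $\mathcal E$ be the expected total excess of the lots that descend from one order. There is a DSP with integer parameters whose long-run average cost is at most*

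$$\frac{\lambda K_N+\int_R^{R+Q}G_N+\mathcal E}{Q}.\tag{3}$$

*Proof.* First suppose that all parameters are integers. Poisson arrivals see time averages, so we may average the cost rates found by arriving customers, evaluating Stage 1 one leadtime ahead. We apportion these rates among the units.

Consider a unit that leaves for Stage $j$ at position $y_j$. Exactly $y_j-X_j-y_{j-1}$ customers find it on hand at Stage $j\ge2$.

At time $t+L_1$, the stock at Stage 1 is at most the number of units dispatched to it by $t$ whose positions at $t$ exceed the intervening demand. The backlog is at most the number of undispatched units whose positions do not exceed that demand. Summed over its successive positions, our unit contributes

$$H_1\sum_{x\le y_1}P(X_1<x)+p\sum_{x>y_1}P(X_1\ge x)=E\big[H_1(y_1-X_1)^++p(y_1-X_1)^-\big].$$

Its expected charge is therefore (2). Thus $Q$ times the average cost is at most the expected sum, over one order, of $\lambda K_j$ for each shipment to a Stage $j$ and the right side of (2) for each unit. Call this sum $\Sigma$.

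For real parameters, define $\Sigma$ by integrating over the units. For a shipment $(a',b']$ to Stage $j$,

$$\int_{a'}^{b'}h_j(y-\mu_j)\,dy=\int_{a'}^{b'}G_j-E\int_{a'-X_j}^{b'-X_j}\bar G_{j-1}.$$

Summing over shipments shows that $\Sigma$ is the numerator of (3).

It remains to round. Let $U,V$ be independent and uniform on $(0,1)$. Keep the units $x\in(R,R+Q]$ for which $x+U$ is an integer. If the real plan dispatches $x$ at position $y$, dispatch it at position

$$\lceil y-V\rceil=x+U-\lfloor x-y+U+V\rfloor.$$

The value $x-y$ is common to all units of a shipment, so they still leave together. Leadtime demands are integers, so no unit is dispatched before it arrives. Empty shipments are tracked fictitiously, at no cost.

The functions $h_j(y-\mu_j)$ and $E\bar G_0(y-X_1)$ are linear between integers, so averaging over $V$ leaves their values unchanged. Averaging over $U$ turns sums over units into integrals. The rounded sum therefore has mean at most $\Sigma$, while the rounded order size has mean $Q$. Some value of $(U,V)$ gives a nonempty order with ratio at most $\Sigma/Q$. □

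## 5. 94%-Effective Policies

Let $N=2$. We drop the subscript 1 from $G,\bar G,\Phi,C,r,S,K,h$ and $s=p+h_2$. Put

$$\gamma=\frac{h}{s+h},\qquad \eta=\gamma s=(1-\gamma)h,\qquad \sigma=-G'(r-).$$

Take $q_1$ as the unit of quantity. This multiplies $h_j$ and $p$ by $q_1$, divides $\lambda K_j$ by $q_1$, and leaves $\alpha,\beta,\gamma$ and all average costs unchanged. Lemma 1 becomes

$$B\ge\alpha(\eta+h_2q_2).\tag{4}$$

**Lemma 3.** *If $S_2\ge S_1$ when $L_2$ is set to zero, then $\beta\ge1$.*

*Proof.* With $L_2=0$, the function $G_2$ has slope $h_2$ to the right of $r$. Hence $C_2\ge G_2(r)+h_2$. All slopes of $G_2$ lie in $[-p,h_2]$, so (Z2) gives
$$\lambda K_2\ge\tfrac12h_2^2\Big(\frac1p+\frac1{h_2}\Big)=\frac{h_2}{2\alpha}.\qquad\square$$

For a lot $(a,b]$, let $e$ be the least excess, and let

$$\ell=\min\{b-a,\,(b-r)^+\}$$

be the size of the part above the reorder point. If $a>r$, delaying the whole lot by $a-r$ changes neither $\ell$ nor $\int\bar G$. In constructing schedules we may therefore assume $a\le r$.

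**Lemma 4.**

(a) *If $\ell\le1$ and $0\le t\le1$, then $2e\le\sigma(t^2-\ell^2)^++h(1-t)^2$.*

(b) *If $\ell\ge1$ and $n$ is a positive integer, then $2e\le\eta(\ell-n)^2/(n-\gamma)$.*

*Proof.* (a) Ship the lot at once. By (Z2), the excess is $\int_\ell^1[C-G(r+x)]\,dx$. The integrand is at most $\min\{\sigma x,\,h(1-x)\}$. Use the first bound below $t$ and the second above it.

(b) Put $\delta=(\ell-n)/(n-\gamma)$, which exceeds $-1$. Ship $(a,S+(1-\gamma)\delta]$ at once. Divide the remainder into $n-1$ shipments of size $1+\delta$, each leaving as $(r-\gamma\delta,\,S+(1-\gamma)\delta]$. The delays are nonnegative because $1+\delta>0$.

For either sign of $\delta$,

$$\int_S^{S+(1-\gamma)\delta}(G-C)\le\frac{h(1-\gamma)^2\delta^2}{2},\qquad\int_{r-\gamma\delta}^r(G-C)\le\frac{s\gamma^2\delta^2}{2}.$$

By (Z2), the excess is $n$ times the first integral plus $n-1$ times the second. Thus $2e\le\eta\delta^2[n(1-\gamma)+(n-1)\gamma]=\eta\delta^2(n-\gamma)$. □

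**Lemma 5.** *If $\ell\le2$, then $2e\le\min\{\sigma,\eta\}\min\{1,(2-\ell)^2\}$. Also $\lambda K\le\sigma/2$.*

*Proof.* A level interval of length $u<1$ lies in $[r,S]$, so its left end is at most $r+1-u$. Hence $C-\Phi(u)\le\sigma(1-u)$. By (Z1), $\eta$ may replace $\sigma$ here. Integrating gives $\lambda K\le\min\{\sigma,\eta\}/2$.

If $\ell\le1$, shipping at once has excess at most $\lambda K$. If $1<\ell\le2$, ship $(a,S]$ at once and send the remainder on a level interval of length $\ell-1$. The excess is $\int_{\ell-1}^1(C-\Phi)$. □

From now on $(R,R+Q]$ is a level interval of $G_2$ with $Q\ge q_2$, and $(a,b]=(R-X_2,R+Q-X_2]$. Put

$$m=\alpha q_2,\qquad M=\alpha Q,\qquad A(Q)=\int_0^Qx\,\Phi_2'(x)\,dx.$$

Let $\omega(\ell)=\sigma$ for $\ell<M$, and $\omega(\ell)=s$ for $\ell\ge M$.

**Lemma 6.** *Write $\bar G(y)=C+\int(z-y)^+\,\nu(dz)$, and let $\ell_z=\min\{Q,(b-z)^+\}$. Then*

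$$E\big[\omega(\ell)(\ell-M)^2\big]\le E\int(\ell_z-M)^2\,\nu(dz)=\alpha h_2Q^2-2A(Q).$$

*Proof.* The measure $\nu$ has mass $s$, is carried by $(-\infty,r]$, and has an atom of size $\sigma$ at $r$. Moreover $\ell_r=\ell$, and $\ell_z\ge\ell$ for $z\le r$. This gives the inequality.

Since $G_2(R)=G_2(R+Q)$,

$$h_2Q=E[\bar G(a)-\bar G(b)]=E\int(Q-\ell_z)\,\nu(dz).$$

Hence $E\int\ell_z\,\nu(dz)=pQ$.

By (Z1), $A(Q)$ is the area between $G_2$ and its chord over $[R,R+Q]$. The corresponding area for $y\mapsto(z-y)^+$ over $[a,b]$ is $\ell_z(Q-\ell_z)/2$. Therefore $E\int\ell_z^2\,\nu(dz)=pQ^2-2A(Q)$. Now expand the square, using $\alpha s=p$ and $p(1-\alpha)=\alpha h_2$. □

**Lemma 7.** *We have $m\ge\beta$. Let $0<\beta_0\le\beta$ and $\varepsilon,\psi\ge0$. Suppose that every lot of size $Q$ satisfies*

$$2e\le2\varepsilon M\eta+\psi\,\omega(\ell)(\ell-M)^2,\tag{5}$$

*and that*

$$\max\{f_1,f_2\}\le2\varepsilon mM,\tag{6}$$

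*where*

$$f_1=(M-m)^2+\psi(m^2-\beta_0^2),\qquad f_2=\beta_0^2\Big(\frac Mm-1\Big)^2+\psi M^2\Big(1-\frac{\beta_0^2}{m^2}\Big).$$

*Then (3) is at most $(1+\varepsilon)B$.*

*Proof.* Put $\tau(y)=\Phi_2'(y/\alpha)/(\alpha h_2)$. By (Z1), $\tau$ is nondecreasing with values in $[0,1]$. By (Z2), $\beta^2=\int_0^m2y\,\tau(y)\,dy$. Thus $m\ge\beta$, and $\tau(y)\ge\beta_0^2/m^2$ for $y>m$.

Let $Z$ denote (3). By (Z1) and (Z2),

$$Q(Z-B)=\int_{q_2}^Q(Q-x)\,\Phi_2'(x)\,dx+Ee.$$

Apply (5) and Lemma 6, and substitute $y=\alpha x$. This gives

$$2Q(Z-B)\le2\varepsilon M\eta+\frac{h_2}{\alpha}\,\Theta,\qquad \Theta=\psi(M^2-\beta_0^2)+\int_m^M2\big[M-(1+\psi)y\big]\tau(y)\,dy.$$

The bracket decreases in $y$ and $\tau$ does not. By Chebyshev's integral inequality, the integral is at most $\bar\tau\,[(M-m)^2-\psi(M^2-m^2)]$, where $\bar\tau\in[\beta_0^2/m^2,1]$ is the mean of $\tau$ on $[m,M]$. The two extreme values of $\bar\tau$ give $\Theta\le\max\{f_1,f_2\}$. By (6) and (4),

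$$Q(Z-B)\le\varepsilon Q\,\alpha(\eta+h_2q_2)\le\varepsilon QB.\qquad\square$$

**Theorem 3.** *Let $N=2$, and let $L_1,L_2\ge0$ be arbitrary. There is a DSP with integer parameters whose cost is at most $\rho B\le\rho\,(\mathrm{OPT}+H_1/2)$, where*

(i) *$\rho=17/16$ if $\beta\ge1$ and $p+h_2\ge4h_1$;*

(ii) *$\rho=17/16$ if $\beta\ge2$;*

(iii) *$\rho=6/5$ if $\beta\ge1$.*

*Proof.* By Theorems 1 and 2, it suffices to choose $M\ge m$ and $\psi$ that satisfy (5) and (6) with $\varepsilon=\rho-1$.

We first verify (6), with $\beta_0=1$, for three fixed choices of $(\varepsilon,M,\psi)$. Put $\varphi(m)=12/5-36/(25m)$. Then $\varphi(m)\le m$, and $\varphi$ is concave in $m$ and affine in $1/m$. For $\psi\le1$, $f_1$ is convex in $m$ and $f_2$ is convex in $1/m$. So (6) holds on an interval of values of $m$ if $\max\{f_1,f_2\}\le2\varepsilon M\varphi(m)$ at its two ends. Table 1 records these checks.

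**Table 1. Endpoint Checks for (6)**

| Choice | $\varepsilon$ | $M$ | $\psi$ | $m$ | $\max\{f_1,f_2\}$ | $2\varepsilon M\varphi(m)$ |
|---|---|---|---|---|---|---|
| A | 1/16 | 5/4 | 7/18 | 1 | 1/16 | 3/20 |
| | | | | 6/5 | 1943/10368 | 1944/10368 |
| B | 1/16 | 8/5 | 9/55 | 6/5 | 269/1125 | 270/1125 |
| | | | | 8/5 | 351/1375 | 3/10 |
| C | 1/5 | 9/5 | 7/16 | 1 | 16/25 | 432/625 |
| | | | | 9/5 | 49/50 | 144/125 |

*Part (i).* Here $\gamma\le1/5$, so $h\le5\eta/4$ and $s\ge5\eta$. Apply Lemma 4(b) with $n=1$ on $[1,7/5]$, with $n=2$ on $[7/5,13/5]$, and with the nearest integer beyond. This gives

$$2e\le\eta/5\qquad\text{for }\ell\ge1.\tag{7}$$

For $0\le t<M$ we also have

$$t^2-\ell^2\le\frac{t^2}{M^2-t^2}(M-\ell)^2,\tag{8}$$

because the difference of the two sides is $(M\ell-t^2)^2/(M^2-t^2)$.

*Case 1: $m\ge6/5$.* Take $M=\max\{m,8/5\}$, $t=3/5$ and $\psi=t^2/(M^2-t^2)$. Then $h(1-t)^2\le\eta/5\le M\eta/8$, so (5) follows from Lemma 4(a), (7) and (8).

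If $m\le8/5$, then (6) is Choice B. Otherwise $M=m$, and (6) reduces to $m^4-3.24m^2+2.88\ge0$. This holds because the quadratic in $m^2$ has negative discriminant.

*Case 2: $1\le m<6/5$.* Use Choice A, for which $2\varepsilon M=5/32$. Only (5) remains to be checked.

For $\ell\le1$, take $t=13/20$ in Lemma 4(a) and (8). Then $h(1-t)^2\le49\eta/320<5\eta/32$, and $t^2/(M^2-t^2)=169/456<7/18$.

For $1\le\ell\le5/4$, Lemma 4(b) gives $2e\le5\eta/64$.

For $\ell=5/4+x$ with $x\ge0$, the right side of (5) is at least $\eta(5/32+35x^2/18)$. If $x\ge3/20$, this is at least $\eta/5$, and (7) applies. If $x\le3/20$, Lemma 4(b) with $n=1$ applies, since

$$\frac5{32}+\frac{35}{18}x^2-\frac54\Big(x+\frac14\Big)^2=\frac{25}{36}\Big(x-\frac3{20}\Big)\Big(x-\frac34\Big)\ge0.$$

*Parts (ii) and (iii).* Take $M=m$ in (ii) and $M=\max\{m,9/5\}$ in (iii). In both parts put

$$\psi=\frac{(1-2\varepsilon M)^+}{(M-1)^2}.$$

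Then $\psi\le1$ and $2\varepsilon M\ge1/4$.

For $\ell\ge3/2$, Lemma 4(b) with a nearest integer $n\ge2$ gives $2e\le\eta/4$, and hence (5). For $\ell\le3/2$, Lemma 5 reduces (5) to

$$\min\{1,(2-\ell)^2\}\le2\varepsilon M+\psi(M-\ell)^2.$$

This holds for $\ell\le1$ by the choice of $\psi$. On $[1,3/2]$, the right side minus the left is concave and is nonnegative at both ends.

In (ii), take $\beta_0=2$. Since $1-m/8\le3/4$, (6) follows from $m^2(m-1)^2-6(m^2-4)\ge0$. This polynomial has derivative $2m(2m-5)(m+1)$, and its minimum over $m\ge2$ is $9/16$.

In (iii), take $\beta_0=1$. For $m\le9/5$, (6) is Choice C. For $m\ge9/5$,
$$f_1=f_2=\Big(1-\frac{2m}5\Big)^+\frac{m+1}{m-1}\le\frac{49}{50}<\frac{2m^2}5.\qquad\square$$

**Corollary 1.** *Suppose that $S_2\ge S_1$ when $L_2$ is set to zero. Then for every $L_2\ge0$ some DSP costs at most $\frac65B$. If also $p+h_2\ge4h_1$, some DSP costs at most $\frac{17}{16}B$.*

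*Proof.* Combine Lemma 3 and Theorem 3. □

**Remarks.**

(1) The policy needs only two single-stage models. In case (i), and before rounding, Stage 2 orders $q_2$ units if $\alpha q_2\ge1.6q_1$. It orders $1.6q_1/\alpha$ units if $1.2q_1\le\alpha q_2<1.6q_1$, and $1.25q_1/\alpha$ units otherwise. The reorder point is the left end of the corresponding level interval of $G_2$.

(2) In the original units, (4) and $m\ge\beta$ give $B\ge\sqrt{2\alpha h_2\lambda K_2}$. With the cost rates fixed, the term $H_1/2$ is therefore a fraction $O(\lambda^{-1/2})$ of the bound.

(3) All 32 examples in Chen (1999, Table 1) fall under (i). They have $p=10h_1$, $K_2/h_2=10$, $\alpha>0.99$ and $q_1<4\sqrt\lambda$. The guarantee applies to the parameters chosen here, which need not be the ones he tested.

## 6. The Opposite Rank Order

We now show that no such guarantee holds without a condition on $\beta$. Fix $\theta>0$. For a large integer $n$, put $k=\lfloor\theta n\rfloor$ and

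$$\lambda=1,\quad L_1=0,\quad L_2=1,\quad K_1=n^2,\quad K_2=1,\quad h_1=1/n,\quad h_2=1,\quad p=k!.$$

Then $p+h_2\ge4h_1$ and $\beta\to0$. By Lemma 3, these instances fall in Chen's second case. Write $X=X_2$, which is Poisson with mean 1. For every integer $i\ge0$,

$$E(X-i)^+=e^{-1}\sum_{u\ge1}\frac{u}{(i+u)!}\le\frac1{i!}.\tag{9}$$

The policy in the next proof is adapted from Hu (2026).

**Lemma 8.** $\mathrm{OPT}\le n\sqrt{\theta^2+2}+o(n)$.

*Proof.* Let $P=\lceil\sqrt{k^2+2n^2}\,\rceil$ and $d=\lceil\sqrt n\,\rceil$. After every $P$ demands, place a large order that raises $Y_2$ to $P+d$. In between, order single units as needed to keep $Y_2\ge k$. When a large order arrives, ship everything at Stage 2. At other times, ship only to clear backorders.

Backorders persist only while Stage 2 is empty, so by (9) they cost at most $pE(X-k)^+\le1$. Orders cost at most 1 per unit time. The mean stock on hand is at most the mean of $Y_2$, which is at most $(P^2+k^2)/(2P)+d+1$.

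Each large shipment covers demand up to $d$ customers beyond the placement of the next large order. Each cycle therefore has at most $(X-d)^+$ additional shipments, whose mean is at most $1/d!$. The total cost is at most $(P^2+k^2+2n^2)/(2P)+o(n)$. □

**Theorem 4.** *The following hold as $n\to\infty$.*

(a) *For $\theta=\sqrt2$, every policy that makes, in the long run, at least as many shipments as orders costs at least $(\sqrt2-o(1))\,\mathrm{OPT}$. This includes the DSP, in which each lot has shipments of its own.*

(b) *For $\theta=\sqrt3-\sqrt2$, every policy in which Stage 2 orders by an echelon $(R,Q)$ rule costs at least*
$$\Big(\frac{\sqrt3}{\sqrt6-1}-o(1)\Big)\mathrm{OPT}=(1.1949\ldots-o(1))\,\mathrm{OPT},$$
*whatever its shipping rule.*

*Proof.* Given $Y_2(t)=y$, the expected holding and backorder cost at time $t+1$ is at least

$$F(y)=E\big[(y-X)^++p(X-y)^+\big]\ge|y-1|.$$

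For $y\le k-4$, we also have $F(y)\ge pP(X=k-3)=k(k-1)(k-2)/e$.

(a) Put $c=k-5+\sqrt2\,n$ and $w=(c-F)^+$. For large $n$, $w$ vanishes at all $y\le k-4$. Hence

$$\sum_yw(y)\le\int_{k-4}^\infty(c+1-y)^+\,dy=n^2.$$

Shipments cost at least $n^2$ times the ordering frequency. By Lemma 2, this is at least the average of $w(Y_2)$. Since $F+w\ge c$, the total cost is at least $c=2\sqrt2\,n-O(1)$. Lemma 8 gives $\mathrm{OPT}\le2n+o(n)$.

(b) In the long run, $Y_2$ is uniform on $\{R+1,\dots,R+Q\}$. If $R\le k-5$, the mean of $F(Y_2)$ is at least

$$\max\Big\{\frac{k(k-1)(k-2)}{eQ},\ \frac{Q-1}4\Big\},$$

which exceeds $2n$ for large $n$. So assume $R\ge k-4$. The holding cost is at least $R+(Q-1)/2$.

Mark every shipment, and every arrival of a customer who finds a backlog. Since $p\ge n^2$ and Poisson arrivals see time averages, shipment and backorder costs together are at least $n^2$ times the rate of marks.

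Let $O(t)$ be cumulative demand plus $Y_2(t)$. It increases in steps of $Q$. At a mark $t$, Stage 1 has been supplied for at most $O(t)$ customers. Unless another shipment is made, customer number $O(t)+2$ finds a backlog. The next mark $t'$ therefore satisfies $O(t')\le O(t)+2+R+Q$. It follows that

$$O(t')-O(t)\le jQ,\qquad j=\Big\lfloor\frac{R+Q+2}{Q}\Big\rfloor.$$

Marks thus occur at rate at least $1/(jQ)$, and the cost is at least

$$R+\frac{Q-1}2+\frac{n^2}{jQ}.$$

If $j=1$, this is at least $(\theta+\sqrt2)n-O(1)=\sqrt3\,n-O(1)$. If $j\ge2$, then $R\ge(j-1)Q-2$, and the cost is at least

$$\frac34\,jQ+\frac{n^2}{jQ}-\frac52\ge\sqrt3\,n-\frac52.$$

Finally, $\theta^2+2=(\sqrt6-1)^2$, and Lemma 8 completes the proof. □

**Remark.** Part (a) extends Hu's lower bound from $(R,nQ)$ policies to the DSP, and answers Chen's question negatively in general. Part (b) shows that no improvement of the shipping rule can restore 94%. It covers the modified echelon policies of Hu and Yang (2014), as well as policies that combine several lots in one shipment.

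## 7. Systems with More Stages

Let $N$ and all leadtimes be arbitrary. Suppose that

$$q_{j+1}\ge\kappa\,q_j\qquad(j=1,\dots,N-1)\tag{10}$$

for an integer $\kappa\ge4$. Unlike $\beta$, the quantities $q_j$ depend on the upstream leadtimes. Put $\xi=(\kappa-1)/(\kappa-2)$.

**Lemma 9.** *Let $(a,b]$ be a lot at Stage $j+1$ of size at least $\kappa q_j$, and put $v=\bar G_j(a)-\bar G_j(b)$. It has a schedule whose shipments $(a_i,b_i]$ all have size at least $q_j$, whose excess is at most*
$$\frac{q_j(h_jq_j+v)}{2(\kappa-2)},$$
*and for which $\sum_i[G_j(a_i)-G_j(b_i)]\le\xi v$.*

*Proof.* Use the notation of §5 for Stage $j$, with $q_j=1$ and $a\le r$. Let $y=b-a-\ell$. By convexity, $v\ge\sigma y$.

*Case 1: $\ell<2$.* Then $v\ge\sigma(\kappa-2)$. If $\ell\le1$, ship the lot at once. Otherwise ship $(a,b-1]$ at once, and let the remainder leave as $(r,S]$. In either event the excess is at most $\lambda K\le\sigma/2$, by the argument of Lemma 5. The first shipment has $b_1\le S$, so $G(a)-G(b_1)\le v+\sigma\le\xi v$. The second shipment, if any, contributes zero.

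*Case 2: $\ell\ge2$.* Put $n=\lfloor\ell\rfloor$ and $u=1+(\ell-n)/(n-1)\in[1,2)$. Ship $(a,S]$ at once, and send the remainder on $n-1$ level intervals of length $u$. The sum in the statement equals $v$. The excess is $(n-1)\int_1^u(\Phi-C)$, which vanishes if $u=1$.

If $u>1$, let $\zeta=(\Phi(u)-C)/(u-1)$, so that $\zeta\le h$. By convexity of $\Phi$, the excess is at most $\zeta/(2(n-1))$.

The level interval of length $u$ contains $[r,S]$, so $G(r-(u-1))\ge\Phi(u)$. Convexity of $G$ then gives $v\ge\zeta y$ whenever $y\ge1$. Hence $h+v\ge\zeta(1+\lfloor y\rfloor)$. Finally,

$$(n-1)(1+\lfloor y\rfloor)\ge n-1+\lfloor y\rfloor\ge\kappa-2.\qquad\square$$

**Theorem 5.** *Under (10), for any number of stages and any constant leadtimes, there is a DSP with integer parameters whose cost is at most $\rho B\le\rho\,(\mathrm{OPT}+H_1/2)$, where*

$$\rho=1+\frac{p+H_1}{p\,(\kappa-1)(\kappa-2)}.$$

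*In particular, $\rho\le17/16$ if $\kappa\ge6$ and $p\ge4H_1$.*

*Proof.* Order with $(R,Q)=(r_N,q_N)$ and use the schedules of Lemma 9. Every lot at Stage $j+1$ has size at least $q_{j+1}$, so the lemma applies throughout. One order gives rise to at most $q_N/q_{j+1}$ lots at that stage.

Let $q_NV_j$ be the expected sum of $v$ over those lots. A shipment $(a',b']$ to Stage $j+1$ becomes a lot with

$$Ev=G_{j+1}(a')-G_{j+1}(b')+h_{j+1}(b'-a').$$

Thus $V_{N-1}=h_N$ and $V_j\le h_{j+1}+\xi V_{j+1}$. Together with (10), this yields

$$\sum_{j<N}q_jV_j\le\sum_ih_iq_i\sum_{d\ge1}\frac{\xi^{d-1}}{\kappa^d}=\frac1{\kappa-\xi}\sum_ih_iq_i.$$

Consequently,

$$\frac{\mathcal E}{q_N}\le\frac1{2(\kappa-2)}\Big(\frac1\kappa+\frac1{\kappa-\xi}\Big)\sum_ih_iq_i\le\frac{\sum_ih_iq_i}{(\kappa-1)(\kappa-2)}.$$

The last step uses $\xi\le2\kappa/(\kappa+1)$, which holds for $\kappa\ge4$. Expression (3) equals $B+\mathcal E/q_N$, so Lemma 1 and Theorems 1 and 2 give the result. □
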